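# The Power and Limits of Tuning One Parameter in Robust Capacity Control

Claude

*Autonomous unpublished manuscript*

## Highlights

- Under wide demand bounds, perfectly tuned adjustable regret has asymptotically the same worst-case ratio as an untuned policy
- An explicit family of increasingly aggressive policies improves that ratio to more than its square root, in order of magnitude
- Matching bounds of order $(\ln m)^{1/4}/\sqrt m$ hold for the best such family, in the worst case over instances with $m$ fare classes

## Abstract

Adjustable regret supplies a one-parameter family of nested booking limits, to be tuned to the demand environment. This paper asks what fraction of the best nested policy's expected revenue can be guaranteed by perfect tuning. The setting is the continuous single-leg problem with arbitrary, possibly correlated, demand. Let $1/\Delta$ be the classical competitive ratio, and suppose each class's demand can range from zero to the full capacity. Tuned adjustable regret then guarantees only $(1+o(1))/\Delta$ as $\Delta$ grows. A new explicit family, also ordered by aggressiveness, guarantees order $(\ln\Delta)^{1/4}/\sqrt\Delta$ under any demand bounds. In the worst case over instances with $m$ fare classes, the best guarantee of an ordered family is $\Theta((\ln m)^{1/4}/\sqrt m)$. Under the wide bounds above, the exact order is also found for every geometric fare ladder.

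*Keywords:* revenue management, adjustable regret, nested booking limits, parameter tuning, competitive analysis

## 1. Introduction

Robust revenue management (RM) sets booking limits without a demand distribution. For fares $f_1>\dots>f_m>f_{m+1}=0$, Ball and Queyranne (2009) show that the best competitive ratio on a single leg is $1/\Delta$, where
$$\Delta=\sum_{j=1}^m\left(1-\frac{f_{j+1}}{f_j}\right).$$
Lan et al. (2008) incorporate lower and upper bounds on demand. The price of such guarantees is a revenue gap relative to booking limits fitted to the true distribution.

Lan (2023) narrows this gap with the adjustable regret minimization (ARM) criterion of Lan (2021). A parameter $\beta$ indexes a family of nested policies, and raising it makes the policy more aggressive. In three simulated environments, the best $\beta$ comes within 2% of the EMSR heuristics. A manager could then adapt to the market by turning one dial instead of resetting $m-1$ booking limits.

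This raises two questions. How much of the gap is the best $\beta$ guaranteed to close? And how much could be closed by the best possible *dial*, meaning any family of nested policies ordered by aggressiveness?

Both are answered here for the continuous problem. The *efficiency* of a family is the fraction of the best nested policy's expected revenue that its best member earns, in the worst case over demand distributions. Demand bounds are called *wide* if each class can demand anything from zero to the full capacity. The results are as follows.

1. Under wide bounds, the efficiency of the ARM family lies between $1/\Delta$ and $1/(\Delta-1-\ln\Delta)$. The upper bound needs only deterministic demand.
2. Under any bounds, an explicit dial has efficiency of order at least $(\ln\Delta)^{1/4}/\sqrt\Delta$.
3. In the worst case over instances with $m$ classes, the optimal efficiency of a dial has exact order $(\ln m)^{1/4}/\sqrt m$. Under wide bounds with adjacent fares within a factor of two, the exact order is $\sqrt{\ln(2\Delta)/\Delta}$.
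4. Under wide bounds, an unordered menu needs a number of policies exponential in $\Delta$ to reach constant efficiency.

No guarantee beyond the competitive ratio appears to have been known for a tuned one-parameter family under arbitrary demand distributions. The closest work gives the seller side information. Balseiro et al. (2023) use a prediction of the realized demand, and Golrezaei et al. (2023) use a convex set of predictions for two classes. Neither limits the seller to a one-parameter family. Clemente et al. (2016) determine the value of a few bits of advice about the realized prices in online search. Here the parameter conveys information about a distribution, and the benchmark is the best nested policy for that distribution. Seeking a small family that serves many objectives is also the idea behind the portfolios of Gupta et al. (2023) in facility location.

Section 2 specifies the problem. Section 3 reduces the comparison of nested policies to intervals of fares. Section 4 analyzes the ARM family and constructs the new dial, and Section 5 proves matching upper bounds. Section 6 gives two examples, and Section 7 concludes.

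## 2. Problem Specification

Capacity is normalized to 1, and there are $m\ge2$ fare classes. A scenario $I$ is a finite sequence of divisible requests whose total in class $j$ lies in $[L_j,U_j]$. The bounds are wide if $L_j=0$ and $U_j\ge1$ for all $j$. A scenario is low-before-high (LBH) if cheaper requests arrive first. The offline optimal revenue $R^*$ depends only on the demand totals.

For a vector $x$, write $x[i,j]=x_i+\dots+x_j$, with empty sums equal to zero. A standard nested booking limit policy, or simply a *policy*, is a vector of bucket sizes $x\ge0$ with $x[1,m]=1$. It accepts as much of each request as possible while keeping the sales of classes $j,\dots,m$ at most $x[j,m]$, for every $j$. Its revenue is $R(I;x)$.

An *environment* $P$ is a probability distribution on scenarios. The benchmark is
$$V(P)=\sup_x E_PR(I;x).$$
For independent classes arriving in LBH order, this is the optimum over all online policies (Brumelle and McGill 1993).

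**Definition 1** (Dial and Efficiency). *A dial is a set of policies in which any two members $x,x'$ satisfy either $x[1,j]\ge x'[1,j]$ for all $j$, or the reverse inequality for all $j$. The efficiency of any set $\mathcal D$ of policies is*
$$e(\mathcal D)=\inf_{P:\,V(P)>0}\ \sup_{x\in\mathcal D}\frac{E_PR(I;x)}{V(P)}.$$
*The supremum of $e(\mathcal D)$ over dials is denoted by $e^*$.*

A dial may depend on the fares and bounds, and its setting is chosen with full knowledge of $P$. The order is the stronger of the two notions of aggressiveness in Lan (2023, Theorem 3). A finite dial can be made continuous by linear interpolation, which cannot lower its efficiency.

Two published results are used. First, the ARM policy $x^\beta$ minimizes $\max_I\{\beta R^*(I)-R(I;x)\}$ for $\beta\ge0$. Its closed form (Lan 2023, Proposition 6 and Theorem 2) is
$$x^\beta[1,j]=\min\Big\{1,\sum_{i\le j}\frac{G_i-G_{i+1}}{f_i}\Big\}\quad(j<m),\qquad G_j=\max_{L\le d\le U}\Big\{\beta R^*(d)-\sum_{i<j}f_id_i\Big\}.\tag{1}$$
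Second, let $\delta_j=1-f_{j+1}/f_j$. The policy $x_j=\delta_j/\Delta$ earns at least $R^*(I)/\Delta$ on every scenario (Ball and Queyranne 2009). This single policy therefore has efficiency at least $1/\Delta$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute positive constants.

## 3. Interval Reduction

Standard nesting has a convenient description, a fluid version of the parking rule of Konheim and Weiss (1966).

**Proposition 1** (Bucket Filling). *A policy makes the same decisions as the following rule: pour each class $j$ request into buckets $j,j+1,\dots,m$ in that order, and reject what is left. If two runs of this rule receive the same requests, and the first starts with at least as much room in every bucket, then the first accepts at least as much of every request.*

*Proof.* Let $T_j$ be the total room in buckets $j,\dots,m$. Let $E_j$ be the smallest slack among booking limits $1,\dots,j$. These are the amounts available to class $j$ under the two descriptions, and both start at $x[j,m]$.

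A sale of $\xi$ in class $j$ replaces $T_i$ by $T_i-\xi$ for $i\le j$, and by $\min\{T_i,T_j-\xi\}$ for $i>j$. The same recursion holds for $E_i$, so the decisions agree.

For the second claim, an inflow $\xi$ to a bucket with room $y$ leaves room $(y-\xi)^+$ and overflow $(\xi-y)^+$. Induction over buckets and requests shows that the first run always has weakly more room and weakly less overflow. $\square$

Next, group the classes into *bands*. Starting from the highest fare not yet assigned, a band takes all unassigned fares greater than half of it. Let there be $M$ bands, with top fares $F_1>\dots>F_M$, so that $F_{g+1}\le F_g/2$.

The $\delta_j$ of one band sum to at least $1/2$. They sum to at most $1+\ln2$, because $\delta_j\le\ln(f_j/f_{j+1})$ and $\delta_j\le1$. Hence
$$M/2\le\Delta\le2M.\tag{2}$$
Put $\lambda=\ln(2M)$.

Vectors are indexed by bands from now on, except in Theorem 1 and Section 6. For a policy $s$, the entry $s_g$ is the total size of its buckets in band $g$. A policy is *banded* if each band's total sits in the bucket of that band's cheapest class.

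Let $a_g(I;x)$ denote the sales in band $g$, and let $A_g=a_1+\dots+a_g$. Since $\sum_{h\ge g}F_h\le2F_g$ and every fare in band $g$ exceeds $F_g/2$,
$$R(I;x)\le\sum_gF_ga_g(I;x),\qquad \sum_gF_gA_g(I;x)\le4R(I;x).\tag{3}$$

For a benchmark policy $s$, define $\sigma_g=s_g+s_{g+1}$, with $s_{M+1}=0$. The total mass of $\sigma$ is at most 2.

**Proposition 2** (Witness Interval). *Fix a scenario $I$, a policy $s$ and a band $g$ with $\varepsilon=a_g(I;s)/2>0$. Let $d$ be the vector of band demands received up to the moment when the demand in band $g$ reaches $\varepsilon$. Then some $h\ge g$ satisfies*
$$d[g,h]\le\min\{1,\sigma[g,h]\}.\tag{4}$$
*Moreover, every banded policy $x$ and all $g\le p\le h'\le M$ satisfy*
$$A_p(I;x)\ge\min\{d[g,p],\ x[p,h']-d[p+1,h']\}.\tag{5}$$

*Proof.* If $\varepsilon\le s_g$, take $h=g$. Otherwise, note that $s$ sells at least $\varepsilon>s_g$ in band $g$ after that moment. Some bucket in a band $h+1>g$ therefore still has room at that moment. All requests received so far from bands $g,\dots,h$ have then been accepted into buckets of bands $g,\dots,h+1$. Thus $d[g,h]\le s[g,h+1]$, which gives (4).

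If $x$ has rejected nothing from bands $g,\dots,p$ by that moment, then $A_p\ge d[g,p]$. Otherwise its buckets $p,\dots,h'$ are full. They hold only requests from bands $1,\dots,h'$, and bands $p+1,\dots,h'$ have supplied at most $d[p+1,h']$. This gives (5). $\square$

Taking $p=g$ in (5) yields two facts that are used repeatedly:
$$A_g\ge\min\{\varepsilon,x_g\},\qquad\text{and}\qquad A_g\ge\varepsilon\ \text{ if }\ x[g,h']\ge d[g,h']\text{ for some }h'\ge g.\tag{6}$$

Lan (2023) lets a few scenarios jointly dominate all others. The next result applies an approximate version of that idea to policies. It involves an integer $1\le\ell\le M$ such that
$$F_{g+\ell-1}\ge M^{-1/4}F_g\qquad\text{for all }g\le M-\ell+1.\tag{7}$$
The choice $\ell=1$ is always allowed. Put $\hat A_g=A_g+M^{-1/4}A_{g+\ell-1}$, omitting the second term if $g+\ell-1>M$.

**Proposition 3** (Joint Cover). *Assume (7). Suppose that for every policy $s$ there is a list of at most $K$ members of $\mathcal D$, with repetition allowed, such that*
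$$\sum_{x\text{ in the list}}\hat A_g(I;x)\ge a_g(I;s)/2\qquad\text{for all }I\text{ and }g.\tag{8}$$
*Then $e(\mathcal D)\ge1/(16K)$.*

*Proof.* By (3) and (7), $\sum_gF_g\hat A_g(I;x)\le8R(I;x)$. Multiplying (8) by $F_g$ and summing gives $R(I;s)\le16\sum_xR(I;x)$. Take expectations and choose the best member of the list. $\square$

It remains to cover all possible witness intervals with a short list. Fix positive integers $r$ and $W$, and let $w=rW$. For $i\in\mathbb Z$, *cell* $i$ is $\{ir+1,\dots,(i+1)r\}$. A *pattern* $t$ is a vector of $r$ positive integers with sum $2r$. There are $\binom{2r-1}{r-1}\le4^r$ patterns.

The *comb* $C^{i,t}$ is the probability vector on $\mathbb Z$ that puts mass
$$\frac{t_j}{2r(4W+1)}$$
on the $j$th position of each of the cells $i-2W,\dots,i+2W$.

A probability vector on $\mathbb Z$ becomes a banded policy by moving mass at positions below 1 to band 1, and mass beyond $M$ to band $M$. This cannot decrease the mass of any band.

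**Proposition 4** (Blocks and Marks). *Let $0<\alpha\le1$ and $\theta=\alpha/(20W)$. For every policy $s$ there are intervals of bands $B_q$, called blocks, and bands $z_q$, called marks, with at most $K_0=M/w+2/\theta+1$ indices $q$, such that:*

1. *Every interval $[g,h]$ either lies in a block or contains $z_q$ for at least $\max\{1,\sigma[g,h]/(2\theta)\}$ indices $q$.*
2. *For each nonempty block, whose first cell is $i_0$, some pattern $t$ satisfies $\alpha C^{i,t}\ge\sigma$ on that block for all $i_0\le i\le i_0+2W$.*

*Proof.* Give band $g$ the length $1/w+\sigma_g/\theta$, and lay the bands end to end from 0 as half-open segments. For each integer $q$ that is covered, let $z_q$ be the band covering it. Let $B_q$ consist of the bands whose segments lie in $[q,q+2]$.

An interval of bands of total length at most 1 lies in some $B_q$. One of length $\mu>1$ covers at least $\lfloor\mu\rfloor\ge\max\{1,\mu/2\}$ integers. This proves the first claim.

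A block has at most $2w$ bands and $\sigma$-mass at most $2\theta$. It therefore lies in cells $i_0,\dots,i_0+2W$, all of which are covered by each comb in question. Put $\eta=\alpha/(2r(4W+1))$, so that $2\theta\le r\eta$.

Let $\eta y_j$ be the total $\sigma$-mass of the block's bands that occupy position $j$ of their cells. Then $\sum_jy_j\le r$, so $\sum_j(\lfloor y_j\rfloor+1)\le2r$. Any pattern with $t_j\ge\lfloor y_j\rfloor+1$ for all $j$ proves the second claim. $\square$

## 4. Tuned Policies

The ARM family is considered first. Indices in the next theorem refer to fare classes.

**Theorem 1** (Tuned Adjustable Regret). *Under wide bounds, $\mathcal A=\{x^\beta:\beta\ge0\}$ is a dial, and*
$$\frac1\Delta\le e(\mathcal A)\le\frac1{\Delta-1-\ln\Delta}.$$
*The upper bound is witnessed by a single deterministic LBH scenario.*

*Proof.* Write $\Delta_j=\delta[1,j]$. Under wide bounds, (1) gives $G_j=\max\{\beta f_j,(\beta-1)f_1\}$ for $j\le m$.

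If $\beta f_{j+1}\ge(\beta-1)f_1$, the sum in (1) equals $\beta\Delta_j$. Otherwise that sum is at least $(G_1-G_{j+1})/f_1=1$, and also $\beta\Delta_j\ge\beta(f_1-f_{j+1})/f_1>1$. In both cases,
$$x^\beta[1,j]=\min\{1,\beta\Delta_j\},\qquad j<m.\tag{9}$$
Thus $\mathcal A$ is a dial. It contains the Ball–Queyranne policy at $\beta=1/\Delta$, which gives the lower bound.

Since $0<\Delta-1\le\ln(f_1/f_m)$, there is a largest $j$ with $f_j\ge\Delta f_m$, and $j<m$. For this $j$,
$$\Delta_j\ge\Delta-1-\ln(f_{j+1}/f_m)>\Delta-1-\ln\Delta>0.$$

Send one unit of each class $m,m-1,\dots,j$, in that order. The policy with all capacity in bucket $j$ earns $f_j$, whereas $x^\beta$ earns $\sum_{i\ge j}f_ix_i^\beta$.

By (9), the latter is piecewise linear in $\beta$ and eventually constant. Its maximum is attained at $\beta=0$ or at a breakpoint $1/\Delta_i$ with $i<m$. At zero it equals $f_m\le f_j/\Delta$. At $1/\Delta_i$ it equals $0$ if $i<j$, and $(f_j-f_{i+1})/\Delta_i$ if $i\ge j$. All these values are at most $f_j/\Delta_j$. $\square$

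Equation (9) shows the cause of the loss: ARM can close a cheap class only by reserving seats for every dearer class. The dial below keeps most of the capacity in a narrow *core* that slides along the fare ladder. The rest forms a comb around the core, and the comb's pattern changes as it moves.

**Theorem 2** (Sliding Dial). *For any fares and demand bounds, and any $\ell$ satisfying (7), there is an explicit finite dial $\mathcal D$ with*
$$e(\mathcal D)\gtrsim\frac{(\ell\lambda)^{1/4}}{\sqrt M}.$$

*Proof.* For $M$ below an absolute constant, the Ball–Queyranne policy suffices by (2). For larger $M$, set
$$r=\Big\lfloor\tfrac18\log_2M\Big\rfloor,\quad u=\Big\lceil\sqrt{r/\ell}\Big\rceil,\quad v=2\ell u,\quad \alpha=\frac1{8u},\quad W=\Big\lceil\sqrt{M/(ru)}\Big\rceil.$$
Condition (7) forces $\ell\le1+\frac14\log_2M$. Hence $u\asymp\sqrt{r/\ell}$ and $v\lesssim\ln M$. For large $M$, it follows that $4^r\le M^{1/4}\le W$ and $v\le W$. In particular, $4v\theta\le1$ for $\theta=\alpha/(20W)$.

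**The dial.** Assign a pattern $t(i)$ to each cell $i$ by running through all patterns cyclically. For $k\in\mathbb Z$ in cell $i$, *setting* $k$ is the sum of

- the core, which spreads mass $1-\alpha$ uniformly over $k-v+1,\dots,k$, and
- the scaled comb $\alpha C^{i,t(i)}$.

Every core position has mass at least $1/(2v)$, and the whole setting is supported in $[k-3w,k+3w]$.

When $k$ increases by one, the core moves one position. The comb either stays fixed or passes each cell's mass to the next cell. Mass therefore moves only toward lower fares, so the settings form a dial. Only finitely many of them give distinct policies.

**The list.** Fix $s$, and take the blocks and marks of Proposition 4. Any $2W+1$ consecutive cells carry every pattern. For each nonempty block, list one setting that dominates $\sigma$ on it. For each $q$, also list setting $z_q$.

Next lay segments of lengths $\sigma_g$ end to end from 0. Call a band an *anchor* if its half-open segment covers $0$, $1/2$, $1$ or $3/2$. Every interval with $\sigma$-mass above $1/2$ contains an anchor. For each of the at most four anchors $z$, add to the list

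- (a) $2v$ copies each of settings $z$ and $z-v$;
- (b) $\lceil2M^{1/4}\rceil$ copies of setting $z$;
- (c) setting $z-3w$;
- (d) every setting $k\in[z-6w,z]$ that is a multiple of $\ell u$.

Since $w/(\ell u)\le Wu$, the length of the list satisfies
$$K\lesssim\frac Mw+Wu+v+M^{1/4}+\frac w{\ell u}\lesssim\sqrt{\frac{Mu}r}\asymp\frac{\sqrt M}{(\ell\lambda)^{1/4}}.$$

**Verification of (8).** Fix $I$ and $g$ with $a_g(I;s)>0$, and take $\varepsilon$, $d$ and $h$ from Proposition 2.

*Case 1: $[g,h]$ lies in a block.* The setting listed for that block has $x[g,h]\ge\sigma[g,h]\ge d[g,h]$. Thus $A_g\ge\varepsilon$ by (6).

*Case 2: $[g,h]$ lies in no block, and $d[g,h]\le1/2$.* Since $\sigma[g,h]\ge\varepsilon$ and $4v\theta\le1$, at least $\max\{1,2v\varepsilon\}$ indices $q$ have $z_q\in[g,h]$. The core of each such setting $z_q$ either contains $g$ or lies inside $[g,h]$. In the latter case $x[g,h]\ge1/2\ge d[g,h]$. Either way, (6) gives $A_g\ge\min\{\varepsilon,1/(2v)\}$, and these contributions sum to at least $\varepsilon$.

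*Case 3: $d[g,h]>1/2$.* By (4), the interval $[g,h]$ contains an anchor $z$. If $z-g<2v$, one of the two settings in (a) has $g$ in its core. Its copies contribute at least $2v\min\{\varepsilon,1/(2v)\}\ge\varepsilon$.

Now suppose $z-g\ge2v$, and put $p=g+\ell-1$. The core of setting $z$ then lies in $[p,h]$. At least one of the following three subcases applies.

*Subcase 3.1: $d[g,p]\ge2\alpha$.* As $d[g,h]\le1$, setting $z$ satisfies
$$x[p,h]-d[p+1,h]\ge(1-\alpha)-(1-d[g,p])\ge d[g,p]/2.$$
So $A_p\ge\varepsilon/2$ by (5). The copies in (b) then contribute at least $\varepsilon$ through the second term of $\hat A_g$.

*Subcase 3.2: $z-g\ge6w$.* The setting in (c) is supported inside $[g,h]$. It has $x[g,h]=1\ge d[g,h]$, so $A_g\ge\varepsilon$.

*Subcase 3.3: $d[g,p]<2\alpha$ and $z-g<6w$.* Let $k$ be the least multiple of $\ell u$ with $k\ge p$. Then $k<g+v\le z$, so setting $k$ appears in (d) and its core contains $[g,p]$. Consequently $x[g,p]\ge\ell/(2v)=2\alpha>d[g,p]$, and $A_g\ge\varepsilon$ by (6).

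Thus (8) holds in every case, and Proposition 3 completes the proof. $\square$

## 5. Limits of Tuning

Wide bounds are assumed for all upper bounds in this section. The scenarios are LBH and use only the top class of each band. On such scenarios, every policy acts like the banded policy with the same band totals.

Define a smoothed version of a policy by
$$\tilde x_g=\sum_{l=0}^{M-g}2^{-l/2}x_{g+l}.$$
This linear map increases $\ell_1$ norms by a factor of at most $2+\sqrt2<4$.

**Proposition 5** (Sparse Tests). *Let $1\le k\le M$.*

1. *For every set $S$ of $k$ bands and every family $\mathcal D$,*
$$e(\mathcal D)\le4\sup_{x\in\mathcal D}\sum_{g\in S}\min\{1/k,\tilde x_g\}.\tag{10}$$
2. *Take $k$ consecutive disjoint runs of $\lfloor M/k\rfloor$ bands each. Given $N$ nonnegative vectors of mass at most $\nu$, there is a set $S$ with one band from each run such that each given vector $y$ satisfies*
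$$\sum_{g\in S}\min\{1/k,y_g\}\le\frac{4\nu k}M+\frac{\ln(2N)}k.\tag{11}$$

*Proof.* Let $J_g$ be the LBH scenario with demand $\min\{1,2^{l/2}/k\}$ in band $g+l$ for each $l\ge0$. Its total demand is worth at most $4F_g/k$.

If $\tilde x_g\le1/k$, every band $g+l$ demands at least $x_{g+l}$. Each band then sells exactly its own bucket, and the revenue is at most $F_g\tilde x_g$. In all cases, therefore,
$$R(J_g;x)\le4F_g\min\{1/k,\tilde x_g\}.$$
The policy with mass $1/k$ on each band of $S$ earns at least $F_g/k$ on $J_g$ for $g\in S$. Giving these scenarios probabilities proportional to $1/F_g$ proves (10).

For the second part, choose one band uniformly and independently from each run. Then $Y=\sum_{g\in S}\min\{1,ky_g\}$ is a sum of independent variables in $[0,1]$, and $EY\le2\nu k^2/M$. The inequality $e^t\le1+2t$ on $[0,1]$ gives $Ee^Y\le e^{2EY}$. Hence
$$\Pr\{Y>2EY+\ln(2N)\}\le1/(2N).$$
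A union bound over the $N$ vectors proves (11). $\square$

These tests penalize a small family whose members are concentrated. The next result shows that the ordering forces every member of a good dial to be concentrated. It involves an integer $\ell\ge1$ such that
$$F_{g+\ell}\le M^{-2}F_g\qquad\text{for all }g\le M-\ell.\tag{12}$$
For $M\ge2$, the choice $\ell=\lceil2\log_2M\rceil$ is always allowed.

**Proposition 6** (Forced Concentration). *Assume (12). Let $\mathcal D$ be a dial with $e(\mathcal D)>c>0$, let $0<\tau\le1$, and put $H=\lceil3\ell/(c\tau)\rceil$. Then every $x\in\mathcal D$ has mass at least $1-2\tau$ in some interval of at most $2H$ bands.*

*Proof.* Assume $M\ge2H$, since the claim is otherwise trivial. Fix $h\in[2H,M]$. For each of the $H$ bands $g$ with $h-H<g+\ell\le h$, let scenario $I_g$ send, in order,

- one unit of band $h+1$, if $h<M$;
- $1-\tau$ units of band $g+\ell$;
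- $\tau/\ell$ units of each band $g+\ell-1,\dots,g$.

The policy with all capacity in band $h$ earns at least $F_g\tau/\ell$ on $I_g$. Its values of $R(I_g;\cdot)/F_g$ therefore sum to at least $H\tau/\ell\ge3/c$.

Consider a policy $x$ with $x[h-H+1,h]\le1-\tau$. The first two items fill all its buckets from $g+\ell$ onward and touch no others. They earn at most $F_{g+\ell}\le M^{-2}F_g$.

Let $a^*$ be the sales vector of $x$ on the LBH scenario with demand $\tau/\ell$ in every band. When band $g+\ell-1$ arrives in that scenario, each bucket has at least as much room as at the corresponding moment of $I_g$. By Proposition 1, the sales of band $g+l$ in $I_g$ are at most $a^*_{g+l}$ for $0\le l<\ell$. Since $a^*$ has mass at most 1,
$$\sum_g\frac{R(I_g;x)}{F_g}\le\frac H{M^2}+\sum_g\sum_{l<\ell}2^{-l}a^*_{g+l}\le3.$$

Give $I_g$ probability proportional to $1/F_g$. Every such $x$ then earns at most $cV(P)$. As $e(\mathcal D)>c$, some $x^h\in\mathcal D$ must have $x^h[h-H+1,h]>1-\tau$.

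Every $x\in\mathcal D$ is comparable with $x^h$. Hence, for every $h\in[2H,M]$,
$$x[1,h]>1-\tau\qquad\text{or}\qquad x[1,h-H]<\tau.$$
Take the least $h\ge2H$ satisfying the first alternative, which holds at $h=M$. If $h=2H$, use the interval $[1,2H]$. Otherwise the second alternative holds at $h-1$, and the interval $[h-H,h]$ works. $\square$

**Theorem 3** (Upper Bound for All Dials). *Under wide bounds, for any $\ell$ satisfying (12),*
$$e^*\lesssim\frac{(\ell\lambda)^{1/4}}{\sqrt M}.$$

*Proof.* It suffices to treat large $M$ and $\ell\le\lceil2\log_2M\rceil$. Let $\mathcal D$ be a dial and let $0<c<e(\mathcal D)$. Set
$$\gamma=\frac{(\ell\lambda)^{1/4}}{\sqrt M},\qquad \tau=\min\{1,\sqrt{\ell/\lambda}\}\asymp\sqrt{\ell/\lambda},\qquad k=\Big\lceil\sqrt{M\lambda/\tau}\Big\rceil\le M.$$

For $x\in\mathcal D$, extend the interval of Proposition 6 by $H$ bands toward higher fares, stopping at band 1. This gives an interval $Q_x$ of at most $3H$ bands. Since $H\ge3/\tau$, the mass of $\tilde x$ outside $Q_x$ is at most
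$$8\tau+4\cdot2^{-H/2}\le12\tau.$$

The dial is next replaced by a finite subset. Let $\Phi(x)=\sum_gx[1,g]\in[1,M]$. Comparable policies satisfy $\|x-x'\|_1\le2|\Phi(x)-\Phi(x')|$. Cutting $[1,M]$ into pieces of length $1/M$ gives at most $M^2$ representatives in $\mathcal D$, with every member within distance $2/M$ of one of them. Passing to a representative changes the sum in (10) by at most $8/M$.

Apply (11) with $\nu=12\tau$ to the representatives' vectors $\tilde x$, each restricted to the complement of its $Q_x$. The resulting set $S$ has at most $6Hk/M+2$ bands in any $Q_x$. Each of these contributes at most $1/k$ to the sum in (10). Therefore
$$c\le4\left(\frac{6H}M+\frac2k+\frac{48\tau k}M+\frac{\ln(2M^2)}k+\frac8M\right).$$

Here $H/M\le4\ell/(c\tau M)\lesssim\gamma^2/c$, and all the other terms are $\lesssim\gamma$. Thus $c\lesssim\gamma^2/c+\gamma$, which implies $c\lesssim\gamma$. $\square$

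**Corollary 1** (Optimal Efficiency).

1. *Under wide bounds, every fare vector satisfies*
$$\frac{(\ln2\Delta)^{1/4}}{\sqrt\Delta}\lesssim e^*\lesssim\frac{(\ln2\Delta)^{1/2}}{\sqrt\Delta}.$$
*The lower bound holds under any demand bounds.*
2. *Under wide bounds, if $f_j\le2f_{j+1}$ for all $j<m$, then $e^*\asymp\sqrt{\ln(2\Delta)/\Delta}$.*
3. *Under wide bounds, if $f_j/f_{j+1}=\rho\ge2$ for all $j<m$, then*
$$e^*\asymp\frac{(\ln m)^{1/4}(1+\log_\rho m)^{1/4}}{\sqrt m}.$$
4. *The infimum of $e^*$ over all fares and demand bounds with $m$ classes has order $(\ln m)^{1/4}/\sqrt m$.*

*Proof.* For part 1, use $\ell=1$ in Theorem 2 and $\ell=\max\{1,\lceil2\log_2M\rceil\}$ in Theorem 3, and apply (2).

In part 2, $F_{g+1}\ge F_g/4$, so (7) holds with $\ell=1+\lfloor\frac18\log_2M\rfloor$.

In part 3, $M=m$. Use $\ell=1+\lfloor\frac14\log_\rho m\rfloor$ in (7) and $\ell=\lceil2\log_\rho m\rceil$ in (12).

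Part 4 follows from part 1 with $\Delta\le m$, and from part 3 with $\rho=m$. $\square$

The same tools determine what can be gained by dropping the ordering.

**Theorem 4** (Unordered Menus). *Under wide bounds, suppose $\mathcal D$ contains $N$ policies such that every member is within $\ell_1$ distance $2/M$ of one of them. Then*
$$e(\mathcal D)\lesssim\sqrt{\ln(2N)/M}.$$
*Conversely, under any bounds and for $M^2\le N\le2^M$, some family of at most $N$ policies has efficiency $\gtrsim\sqrt{\ln(2N)/M}$.*

*Proof.* The upper bound is trivial if $\ln(2N)>M$. Otherwise apply Proposition 5 to the $N$ smoothed policies, with $\nu=4$ and $k=\lceil\sqrt{M\ln(2N)}\rceil$. The approximation adds at most $32/M$ to (10).

For the converse, bounded $M$ is handled by the Ball–Queyranne policy. For large $M$, take
$$r=\lfloor\tfrac14\log_2N\rfloor-1,\qquad W=\lceil\sqrt{M/r}\rceil,\qquad\alpha=1.$$
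Use the $M$ unit vectors and all combs $C^{i,t}$ whose cell $i$ meets $[1,M]$. There are at most $M(1+4^r)\le N$ such policies.

Given $s$, list one dominating comb for each nonempty block of Proposition 4, and the unit vector at each mark. Every witness interval then has a listed policy with $x[g,h]\ge\min\{1,\sigma[g,h]\}$. By (4) and (6), condition (8) holds with $\ell=1$ and $K\le2K_0\lesssim\sqrt{M/r}$. $\square$

Under wide bounds, the best dial thus matches the best menu of $M^2$ policies up to a constant when adjacent fares are within a factor of two. On geometric ladders with $\rho\ge m$, the ordering costs a factor of order $(\ln m)^{1/4}$.

Theorem 4 also covers several parameters. Suppose a family is the image of $[0,1]^\kappa$ under a map that is $\Lambda$-Lipschitz from the maximum norm to $\ell_1$. A grid gives $N\le(2+\Lambda M)^\kappa$. If $\Lambda$ is polynomial in $M$, constant efficiency under wide bounds requires at least order $M/\ln M$ parameters.

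## 6. Examples

**Narrow bounds.** Tuning $\beta$ can fail to improve the worst case even with three fares and a narrow uncertainty set. Take $f=(4,2,1)$ and
$$L=(L_1,L_2,\omega),\qquad U=(L_1+\omega,L_2+\omega,\omega),\qquad L_1+L_2+\omega=1.$$
Put $R_0=4L_1+2L_2$. For $j\le3$, formula (1) gives
$$G_j=\beta R_0-\sum_{i<j}f_iL_i+\omega\max\{\beta f_j,4(\beta-1)\},$$
and hence
$$x_1^\beta=L_1+\omega\min\{1,\beta/2\},\qquad x_3^\beta=\omega(1-\beta)^+.$$

On the LBH scenario with demand $(L_1,L_2+\omega,\omega)$, the ARM policy earns $R_0+\omega\min\{1,(2-\beta)^+\}$. The policy $(L_1,L_2+\omega,0)$ earns $R_0+2\omega$. Every $\beta$ therefore loses at least $\omega$.

The untuned choice $\beta=1$ already has absolute regret $G_2-2x_2^1=\omega$, by Lan (2023, Theorem 2). Perfect tuning leaves the worst-case loss unchanged, for every width $\omega\in(0,1]$.

**Independent demand.** The environments in Section 5 have correlated classes, and this is necessary. With independent class demands $D_j$ arriving in LBH order, the dial of unit vectors always has a member earning half of $ER^*$. This is the known single-price prophet inequality (Samuel-Cahn 1984; Feldman et al. 2015), whose argument is recalled here.

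Accept exactly the fares at or above $\pi=ER^*/2$ while capacity lasts, and let $y$ be the expected unsold capacity. The room left for class $j$ is independent of $D_j$ and has mean at least $y$. The expected revenue is therefore at least
$$\pi(1-y)+y\sum_j(f_j-\pi)^+E\min\{D_j,1\}\ge\pi(1-y)+y(ER^*-\pi)=\pi.$$
Theorem 1 still applies in this setting, since deterministic demands are independent. For independent LBH demand, the weak guarantee of tuned ARM comes from the shape of its family, not from having only one parameter.

## 7. Conclusion

This paper measures what perfect tuning of one parameter can guarantee in continuous single-leg capacity control. Under wide bounds, tuned adjustable regret has efficiency $(1+o(1))/\Delta$, asymptotically the same as the classical untuned guarantee. A sliding dial has efficiency at least of order $(\ln\Delta)^{1/4}/\sqrt\Delta$ under any bounds. It is optimal up to constants in the worst case over instances with $m$ classes, and on every geometric ladder under wide bounds.

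The constants in the construction are large, so its advantage is established only for large $\Delta$. Its individual settings also do not carry the regret guarantee of an ARM policy. Natural next questions are the exact optimal dial for a few fare classes with narrow bounds, and the best constant efficiency under independent demand.
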